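\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}
\begin{center}
\textbf{\LARGE Metrics and Hilbert Space Embeddings\\[4pt] from Differences of Gini Means}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Each Gini mean $E_{r,s}$ other than the arithmetic mean $A$ gives a divergence
$\sum_i|E_{r,s}(p_i,q_i)-A(p_i,q_i)|$ between probability distributions. We find all
parameters for which its square root is a metric. With $r\ge s$, this happens exactly when
$r+s\le0$, or $s=0$ and $r\ge\frac12$, or $s\ge\frac12$ and $2(r^2+s^2)-3(r+s)+1\ge0$.
Replacing the last inequality by $r\ge s+1$ gives exactly the metrics that embed isometrically
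in Hilbert space. This extends the theorems of \"Osterreicher--Vajda and Fuglede on these
divergences from the line of power means to the whole parameter plane. In this family the
triangle inequality is equivalent to a two-sided inequality with Hellinger's discrimination.
We also decide the metric property of $E_{r,s}-E_{p,q}$, provided that $(r,s)$ avoids one
explicit disc and $E_{p,q}$ is not a power mean of order greater than one. In Taneja's main
sequence of inequalities, the squared metrics are precisely the terms up to Hellinger's
discrimination.
\end{abstract}

\section{Gini Means and Their Divergences}

For $a,b>0$, the mean introduced by Gini \cite{gin} is
\[
E_{r,s}(a,b)=\begin{cases}
\left(\dfrac{a^r+b^r}{a^s+b^s}\right)^{1/(r-s)}, & r\ne s,\\[10pt]
\exp\left(\dfrac{a^r\ln a+b^r\ln b}{a^r+b^r}\right), & r=s.
\end{cases}
\]
It is symmetric in its parameters, and \emph{we always take $r\ge s$}. The power means are
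$B_r=E_{r,0}$ and the Lehmer means are $E_{r,r-1}$. In the notation of Taneja \cite{tan},
\begin{gather*}
H=B_{-1},\quad P_4=B_{-1/2},\quad G=B_0,\quad N_1=B_{1/2},\quad A=B_1,\quad S=B_2,\\
P_1=E_{-2,-3},\quad P_2=E_{-1,-2},\quad P_5=E_{1,1/2},\quad P_6=E_{2,1}.
\end{gather*}
Two further means are $N_2=\sqrt{AN_1}$ and $N_3=(2A+G)/3$. Write $D_{MN}=M-N$. Taneja proved
that many such differences are convex, and his main sequence of inequalities is
\begin{align}
&\tfrac18D_{P_6P_1}\le\tfrac16D_{P_6P_2}\le D_{SA}\le\tfrac13D_{SH}\le\tfrac12D_{AH}\notag\\
&\quad\le\left\{\begin{array}{l}\frac49D_{P_6N_2}\\[4pt]
\left\{\begin{array}{l}\frac37D_{P_6N_3}\\[2pt] \frac25D_{SP_4}\end{array}\right\}\le
\left\{\begin{array}{l}\frac25D_{P_6N_1}\\[2pt] \frac27D_{P_6P_4}\end{array}\right\}
\end{array}\right\}\le\tfrac13D_{P_6G}\le
\left\{\begin{array}{l}\frac25D_{P_5H}\\[2pt] \frac23D_{AP_4}\end{array}\right\}\notag\\
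&\quad\le4D_{N_2N_1}\le\tfrac43D_{N_2G}\le D_{AG}\le4D_{AN_2}\le\tfrac23D_{P_5G}\notag\\
&\quad\le D_{P_5N_1}\le\tfrac65D_{P_5N_3}\le\tfrac43D_{P_5N_2}\le2D_{P_5A}.\label{chain}
\end{align}

A difference $D$ of means defines a divergence $D(P\|Q)=\sum_iD(p_i,q_i)$ on
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n):\ p_i>0,\ \sum_{i=1}^np_i=1\Big\},\qquad n\ge2.
\]
For example, $h=D_{AG}$ is Hellinger's discrimination and $2D_{AH}$ is the triangular
discrimination. We do not require a divergence to be convex. We call $D$ a \emph{squared metric}
if $D\ge0$ and $\sqrt D$ is a metric. We call it \emph{Hilbertian} if this metric also embeds
isometrically in a Hilbert space. Our main object is the \emph{Gini divergence}
\[
D_{r,s}=|E_{r,s}-A|,\qquad (r,s)\ne(1,0).
\]

For power means these properties are well understood. The difference $|B_r-A|$, $r\ne1$, is a
squared metric exactly when $r\notin(0,\frac12)$; see \"Osterreicher \cite{ost},
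\"Osterreicher and Vajda \cite{osv}, Vajda \cite{vaj} and De Ponti \cite[Theorem 2]{dep}. Its
normalized limit at $r=1$ is the Jensen--Shannon divergence, also treated by Endres and
Schindelin \cite{ens}. Hilbert space embeddings for differences of power means are due to
Fuglede \cite{fug}, who proved a conjecture of Tops\o e; see also Hein and Bousquet \cite{heb}.
The Lehmer means are related to the matrices studied in \cite{bhk,bhs,bhj}.

Here we settle both properties of $D_{r,s}$ for all parameters. Put
\[
\Omega(r,s)=2(r^2+s^2)-3(r+s)+1 .
\]
The set $\{\Omega<0\}$ is the open disc with centre $(\frac34,\frac34)$ and radius
$\sqrt{10}/4$. Theorems \ref{thm:metric} and \ref{thm:hilbert} give the following answer for
$r\ge s$, $(r,s)\ne(1,0)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
parameters & $D_{r,s}$ is a squared metric & $D_{r,s}$ is Hilbertian\\\hline
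$r+s\le0$ & always & always\\
$s=0,\ r\ge\frac12$ & always & always\\
$s\ge\frac12$ & iff $\Omega(r,s)\ge0$ & iff $r\ge s+1$\\
all others & never & never
\end{tabular}
\end{center}
The second row is known, and the first follows from the method of Bhatia and Kosaki
\cite{bhk}. The main difficulty is the third row. We treat it by regarding $E_{r,s}/G$ as a
function of $A/G$. Section 2 decides when this function is concave for $s>0$, and represents
it on the critical line $s=\frac12$ by a Cauchy integral with a signed density. Section 3
proves the classification. Section 4 applies it to differences of two Gini means (under the
two restrictions stated in the abstract), to the sequence \eqref{chain}, and to Kwong matrices.

\section{Concavity of Gini Means}

Throughout, let
\[
t=\tfrac12\ln(a/b),\qquad c=\cosh t=A/G,\qquad \sigma=r+s .
\]
Then $E_{r,s}(a,b)=\sqrt{ab}\,\Phi_{r,s}(t)$, where
\[
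\Phi_{r,s}(t)=\left(\frac{\cosh rt}{\cosh st}\right)^{1/(r-s)},\qquad
\Phi_{r,r}(t)=e^{t\tanh rt}.
\]
Define $F_{r,s}$ on $[1,\infty)$ by $F_{r,s}(\cosh t)=\Phi_{r,s}(t)$, and set
\[
\lambda_{r,s}=\lim_{t\to\infty}\frac{\Phi_{r,s}(t)}{\cosh t}=
\begin{cases}2,&s>0,\\ 2^{1-1/r},&s=0<r,\\ 0,&\text{otherwise,}\end{cases}
\qquad \varrho_{r,s}(t)=\Phi_{r,s}(t)-\lambda_{r,s}\cosh t .
\]
We omit the subscripts when they are clear.

\begin{lemma}\label{lem:asym}
As $t\to0$,
\begin{equation}\label{local}
\Phi(t)=1+\sigma(\cosh t-1)-\frac{\sigma\,\Omega(r,s)}{24}\,t^4+O(t^6).
\end{equation}
The function $\varrho$ is bounded except in the following cases, where $t\to\infty$:
\begin{itemize}
\item[(i)] if $0<s<\frac12$ or $r=s=\frac12$, then $\varrho(t)\to-\infty$;
\item[(ii)] if $s=0<r<\frac12$, then $\varrho(t)\sim r^{-1}2^{-1/r}e^{(1-2r)t}$;
\item[(iii)] if $s<0<r+s$, then $\varrho(t)\sim e^{(r+s)t/(r-s)}$.
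\end{itemize}
\end{lemma}

\begin{proof}
The function $\ln\Phi(t)$ is the average of $t\tanh vt$ over $v\in[s,r]$. It therefore equals
$\sigma t^2/2-\sigma(r^2+s^2)t^4/12+O(t^6)$, which gives \eqref{local}.

If $r>s>0$, then $\Phi-e^t\sim-e^{(1-2s)t}/(r-s)$. If $r=s>0$, then
$\Phi-e^t\sim-2te^{(1-2s)t}$. If $s=0<r$, then $\Phi=2^{-1/r}e^t(1+e^{-2rt})^{1/r}$. If
$\sigma\le0$, then $0<\Phi\le1$. Case (iii) is immediate from the formula for $\Phi$.
\end{proof}

The density in the next lemma may change sign. Nevertheless, it acts as a positive one on the
functions that we need.

\begin{lemma}\label{lem:cauchy}
Let $s=\frac12$, $r>\frac32$ and $\alpha=1/(r-\frac12)$. There is a real integrable function $m$
on $(-\infty,1)$, vanishing near $1$, such that
\begin{equation}\label{cauchy}
2c-F(c)=\alpha+\int_{-\infty}^1\frac{m(\xi)}{c-\xi}\,d\xi,\qquad c\ge1 .
\end{equation}
Moreover, $\int\kappa m\ge0$ for every continuous $\kappa$ on $(-\infty,1)$ that is
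nondecreasing on $[-1,1)$ and satisfies $|\kappa(\xi)|\le\kappa(-1)$ for $\xi\le-1$.
\end{lemma}

\begin{proof}
Note that $0<\alpha<1$. The map $z=\cosh t$ takes the half-strip $\operatorname{Re}t>0$,
$|\Imag t|<\pi$ conformally onto $\mathbb C\setminus(-\infty,1]$. With principal powers,
\[
F(z)=e^t(1+e^{-2rt})^\alpha(1+e^{-t})^{-\alpha}
\]
continues $F$ holomorphically to this domain. It has continuous boundary values on each side of
the cut, except possibly at $-1$. There $F(z)=O(|z+1|^{-1/2})$, because
$(1+e^{-t})^2=2e^{-t}(z+1)$. Since $2r>3$, we have
$F=e^t-\alpha+\frac12\alpha(\alpha+1)e^{-t}+O(|e^{-2t}|)$ as $\operatorname{Re}t\to\infty$.
Hence, uniformly as $|z|\to\infty$,
\[
2z-F(z)=\alpha+\frac{m_0}{z}+O(|z|^{-2}),\qquad m_0=\frac{(1-\alpha)(2+\alpha)}4>0 .
\]
Cauchy's formula on a keyhole contour gives \eqref{cauchy} for $c>1$, with
$m(\xi)=\pi^{-1}\Imag F(\xi+i0)$. This function is $O(\xi^{-2})$ at $-\infty$, so it is
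integrable. Letting $c\to\infty$ shows that $\int m=m_0$.

\smallskip
\noindent\textbf{For $-1<\xi<1$:} Here $\xi=\cos v$ and $t=iv$ with $0<v<\pi$. Away from the
zeros of $F$,
\[
\arg F=v+\alpha(j\pi-rv)+\alpha v/2=\alpha j\pi ,
\]
where $j$ is the integer nearest to $rv/\pi$. We have $j=0$ for $v<\pi/(2r)$. Thus $m$ vanishes
near $1$, and \eqref{cauchy} extends to $c=1$. Also, $j$ is nondecreasing in $v$, and
$\alpha j<\alpha(r+\frac12)=1+\alpha<2$. So there is $\xi_0\in[-1,1)$ with
\begin{equation}\label{onesign}
m\le0\ \text{ on }(-1,\xi_0),\qquad m\ge0\ \text{ on }(\xi_0,1).
\end{equation}

\smallskip
\noindent\textbf{For $\xi<-1$:} Here $\xi=-\cosh v$ and $t=v+i\pi$ with $v>0$, and
\[
F(\xi+i0)=-e^v(1-e^{-v})^{-\alpha}(1+\zeta)^\alpha,\qquad \zeta=e^{-2rv-2\pi ir}.
\]
Let $L=\int_{-\infty}^{-1}|m|$. We claim that
\begin{equation}\label{mass}
\int_{-1}^1m\ge L .
\end{equation}
On $(-\infty,-1)$ the sign of $m$ is that of $\sin2\pi r$. If $r\le2$, this sign is
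nonpositive, and $\int_{-1}^1m=m_0+L$. If $r>2$, then $\alpha<\frac23$ and $m_0>\frac29$. From
$\sum_{k\ge1}|\binom\alpha k|=1$ we get $|\Imag(1+\zeta)^\alpha|\le|\zeta|$. The substitution
$y=e^{-v}$ then gives
\begin{align*}
L&\le\frac1{2\pi}\int_0^1y^{2r-3}(1+y)(1-y)^{1-\alpha}\,dy\\
&\le\frac1{2\pi}\int_0^1y(1+y)(1-y)^{1/3}\,dy=\frac9{35\pi}<\frac19 .
\end{align*}
Thus $\int_{-1}^1m\ge m_0-L>L$, which proves \eqref{mass}.

\smallskip
Finally, $\kappa(\xi_0)\ge\kappa(-1)\ge0$. By \eqref{onesign} and \eqref{mass},
\[
\int\kappa m\ge\kappa(\xi_0)\int_{-1}^1m-\kappa(-1)L\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:concave}
Let $r\ge s>0$. Then $F_{r,s}$ is concave on $[1,\infty)$ if and only if $s\ge\frac12$ and
$\Omega(r,s)\ge0$.
\end{theorem}

\begin{proof}
Suppose that $F$ is concave. Then $F'\ge\lambda=2$, so $\varrho$ is bounded below. Also
$F(c)\le1+\sigma(c-1)$. Lemma \ref{lem:asym} now gives both conditions.

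For the converse, put $u=\Phi'/\Phi$. Concavity of $F$ is equivalent to
$\Phi''\le\Phi'\coth t$, that is, to
\begin{equation}\label{riccati}
u'+u^2\le u\coth t,\qquad t>0 .
\end{equation}
We prove it on the line $s=\frac12$ and on the circle $\Omega=0$, and then pass to the rest of
the region by dilation.

\medskip
\noindent\textbf{1. For $s=\frac12$:} The condition $\Omega\ge0$ means $r\ge\frac32$. If
$r=\frac32$, then $F(c)=2c-1$. If $r>\frac32$, Lemma \ref{lem:cauchy} with
$\kappa(\xi)=2(c-\xi)^{-3}$ gives $-F''(c)=\int\kappa m\ge0$.

\medskip
\noindent\textbf{2. For $s>\frac12$ and $\Omega=0$:} By continuity we may assume that
$\delta=r-s>0$. Put
\[
x=2r-1,\quad y=2s-1,\quad d=x-y=2\delta,\quad \mu=x+y+2=2\sigma .
\]
Then $x>y>0$, and $\Omega=0$ reads
\begin{equation}\label{circle}
x(x-1)+y(y-1)=2 .
\end{equation}
The addition formulas give $u=\sigma W/W'$, where
$W=\sigma^{-1}\sinh\sigma t+\delta^{-1}\sinh\delta t$. With $V=W'^2-WW''+\sigma W^2$, we must
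prove that
\[
Z:=2W'^2\,\frac{\Phi'\cosh t-\Phi''\sinh t}{\Phi}=2\sigma\,(WW'\cosh t-V\sinh t)
\]
is nonnegative for $t>0$. We have
\begin{align*}
WW'&=\frac{\sinh2\sigma t}{2\sigma}+\frac{\sinh2\delta t}{2\delta}
+\frac{r\sinh2rt-s\sinh2st}{\sigma\delta},\\
V&=2+\frac{\cosh2\sigma t-1}{2\sigma}+\frac{\sigma(\cosh2\delta t-1)}{2\delta^2}
+\frac{(\sigma-2s^2)\cosh2rt+(2r^2-\sigma)\cosh2st}{\sigma\delta}.
\end{align*}
Consequently $Z=\sum_{j=1}^8\gamma_j\sinh\omega_jt$, with the following values:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c||c|c|c}
j&\omega_j&\gamma_j&j&\omega_j&\gamma_j\\\hline
1&x+2&y(y+1)/d&5&x&(2x+2-y-y^2)/d\\
2&x+y+1&1&6&1&\mu^2/d^2-2\mu+1\\
3&y+2&-x(x+1)/d&7&d-1&\mu(x+1)/d^2\\
4&d+1&-\mu(y+1)/d^2&8&y&(x^2+x-2y-2)/d
\end{array}
\]
So $Z=\sum_{k\text{ odd}}e_kt^k/k!$, where $e_k=\sum_j\gamma_j\omega_j^k$. By \eqref{local} and
$\Omega=0$ we have $Z=O(t^5)$, whence $e_1=e_3=0$. It suffices to show that $e_k\ge0$ for odd
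$k\ge5$.

\smallskip
\emph{Case $y\ge1$.} By \eqref{circle}, $x\le2$, so $d\le1$. Also $2\le2(x-1)+2(y-1)$, so
$5\le\mu\le6$.

The function $(z+2)^k/(z(z+1))$ increases for $z\ge1$, because
$\frac{z+2}z+\frac{z+2}{z+1}\le\frac92<k$. Hence the terms $j=1,3$ of $e_k$ have a nonnegative
sum. So do the terms $j=5,8$, since $\gamma_5\ge0$, $x>y$ and $\gamma_5+\gamma_8=x+y+3>0$. The
terms $j=4,6,7$ add up to
\[
1-2\mu-\frac\mu{d^2}\Big[\frac{\mu-d}2(1+d)^k+\frac{\mu+d}2(1-d)^k-\mu\Big].
\]
The bracket is at most $\frac\mu2[(1+d)^k+(1-d)^k-2]\le\frac\mu2d^2(2^k-2)$. Therefore
\[
e_k\ge(\mu-1)^k+(\mu-1)^2-\mu^22^{k-1}\ge4^k-18\cdot2^k>0 .
\]

\emph{Case $y<1$.} We use a sign-change argument of the kind found in \cite{kan}. By
\eqref{circle}, $(x-2)(x+1)=y(1-y)$. Thus $2<x<2+y$ and $1<d<2$, and
\[
\omega_1>\omega_2>\{\omega_3,\omega_4\}>\omega_5>\omega_6>\{\omega_7,\omega_8\}>0 .
\]
The coefficients $\gamma_3,\gamma_4$ are negative, and
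$\gamma_1,\gamma_2,\gamma_5,\gamma_7,\gamma_8$ are positive. Since $\mu<4+2y$,
\[
\frac{\gamma_6\omega_6+\gamma_7\omega_7}{\mu}=\frac{x+1}d+\frac{y+1}{d^2}-2+\frac1\mu
\ge\frac32+\frac{y+1}4-2+\Big(\frac14-\frac y8\Big)>0 .
\]
Using $e_1=0$, define for $z\ge0$
\[
T(z)=\sum_{\omega_j>z}\gamma_j\omega_j=-\sum_{\omega_j\le z}\gamma_j\omega_j .
\]
The second expression shows that $T\le0$ for $z<\min(\omega_3,\omega_4)$. The first shows that
$T\ge0$ for $z\ge\max(\omega_3,\omega_4)$. Between these points $T$ is constant. So there is
$z_0>0$ with $(z-z_0)T(z)\ge0$ for all $z\ge0$, and
\[
\frac{e_k}{k-1}=\int_0^\infty z^{k-2}T(z)\,dz\ge z_0^{k-3}\int_0^\infty zT(z)\,dz
=\frac{z_0^{k-3}e_3}2=0 .
\]

\medskip
\noindent\textbf{3. For the remaining parameters:} Move a point of the region towards the origin
until $s=\frac12$ or $\Omega=0$. This shows that it is enough to deduce the concavity of
$F_{\tau r,\tau s}$, $\tau\ge1$, from that of $F_{r,s}$.

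Since $\Phi_{\tau r,\tau s}(t)=\Phi_{r,s}(\tau t)^{1/\tau}$, the required inequality is
\[
\tau\,\frac{u'(t)}{u(t)}+u(t)\le\coth(t/\tau),\qquad t>0,
\]
where $u$ belongs to $(r,s)$. From $F'\ge2$ and $\Phi\le e^t\le2\cosh t$ we get
$u=F'\sinh t/\Phi\ge\tanh t$. By \eqref{riccati}, the left side is at most
$\tau\coth t-(\tau-1)\tanh t$. This expression equals $\coth(t/\tau)$ at $\tau=1$, and
\[
\frac{\partial}{\partial\tau}\coth(t/\tau)=\frac t{\tau^2\sinh^2(t/\tau)}
\ge\frac t{\sinh^2t}\ge\frac1{\sinh t\cosh t}=\coth t-\tanh t .
\]
The inequality follows for all $\tau\ge1$.
\end{proof}

\section{Metric and Hilbertian Gini Divergences}

A real symmetric kernel $K$ is \emph{conditionally negative definite} (c.n.d.) if
$\sum x_ix_jK(a_i,a_j)\le0$ whenever $\sum x_i=0$. We use Bochner's theorem and two classical
facts going back to Schoenberg \cite[Chapter 3]{bcr}:
\begin{itemize}
\item a kernel vanishing on the diagonal is c.n.d.\ if and only if it equals $\|v_a-v_b\|^2$ for
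some vectors $v_a$ in a Hilbert space;
\item if $K\ge0$ is c.n.d., then so is $K^\theta$ for $0<\theta\le1$.
\end{itemize}

The next lemma collects general criteria, with proofs for completeness. Part (ii) is the
criterion of Kafka, \"Osterreicher and Vincze \cite{kov}, and part (iii) is a form of Fuglede's
theorem on spirals \cite{fug}. For (i), compare \cite[Lemma 6]{dep}.

\begin{lemma}\label{lem:criteria}
Let $D(a,b)=\sqrt{ab}\,\phi(t)$, where $\phi\not\equiv0$ is even and continuous. Suppose that
\[
w(t)=\frac{D(a,b)}{h(a,b)}=\frac{\phi(t)}{\cosh t-1}
\]
has finite limits $w(0)$ and $w(\infty)$. Put $\psi(t)=w(\infty)\cosh t-\phi(t)$.
\begin{itemize}
\item[(i)] If $D\ge0$ and $\sqrt D$ satisfies the triangle inequality on $(0,\infty)$, then
$0<w(\infty)\le w(t)\le w(0)$ and $\psi$ is bounded. In particular, $D$ is a squared metric.
\item[(ii)] If, for $t>0$, $w$ is positive and nonincreasing and $e^{-t}\phi(t)$ is
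nondecreasing, then $D$ is a squared metric on $(0,\infty)$.
\item[(iii)] $D$ is Hilbertian on $(0,\infty)$ if and only if $\psi$ is a positive definite
function.
\item[(iv)] For each $n\ge2$, $D$ is a squared metric (respectively, Hilbertian) on $\Gamma_n$
if and only if it is so on $(0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
Recall that $h(a,b)=\frac12(\sqrt a-\sqrt b)^2$. Hence $D(a,\epsilon)\to w(\infty)a/2$ as
$\epsilon\to0$.

(i) The triangle inequalities for $a,b,\epsilon$ give in the limit
\[
\tfrac12w(\infty)(\sqrt a-\sqrt b)^2\le D(a,b)\le\tfrac12w(\infty)(\sqrt a+\sqrt b)^2 .
\]
Thus $w(\infty)>0$, $w\ge w(\infty)$ and $|\psi|\le w(\infty)$. Joining $a$ to $b$ by a
geometric progression with $k$ steps gives $w(t)\le w(t/k)$. Now let $k\to\infty$.

(ii) Let $a_1<a_2<a_3$. For $a>b$ we have $D(a,b)=ae^{-t}\phi(t)=be^t\phi(t)$, so $D(a_1,a_3)$
is the largest of the three values of $D$. The remaining triangle inequality follows from
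$\sqrt{h(a_1,a_3)}=\sqrt{h(a_1,a_2)}+\sqrt{h(a_2,a_3)}$ and the monotonicity of $w$.

(iii) If $\psi$ is positive definite, choose vectors with
$\langle v_a,v_b\rangle=\frac12\sqrt{ab}\,\psi(t)$. Then $\|v_a-v_b\|^2=D(a,b)$, which is
positive for $a\ne b$ by (i). Conversely, if $D$ is Hilbertian, then
$D(a,\epsilon)+D(b,\epsilon)-D(a,b)=2\langle v_a-v_\epsilon,v_b-v_\epsilon\rangle$ is a positive
definite kernel. So is its limit $\sqrt{ab}\,\psi(t)$.

(iv) Both properties pass to sums, by Minkowski's inequality and by orthogonal direct sums.
Conversely, for small $\epsilon$ let
$Q_a=(\epsilon a,\frac{1-\epsilon a}{n-1},\dots,\frac{1-\epsilon a}{n-1})$. Then
\[
D(Q_a\|Q_b)=\epsilon D(a,b)+D(1-\epsilon a,1-\epsilon b)=\epsilon D(a,b)+O(\epsilon^2).
\]
Nonnegativity, the triangle inequality and the c.n.d.\ inequalities therefore pass from
$\Gamma_n$ to $(0,\infty)$. Part (i) gives $D(a,b)>0$ for $a\ne b$.
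\end{proof}

By part (iv), the results below on squared metrics and Hilbertian divergences hold on
$(0,\infty)$ and on every $\Gamma_n$, $n\ge2$.

\begin{theorem}\label{thm:metric}
Let $r\ge s$ and $(r,s)\ne(1,0)$. The following are equivalent:
\begin{itemize}
\item[(a)] $D_{r,s}$ is a squared metric.
\item[(b)] $|\lambda_{r,s}-1|\,h(a,b)\le D_{r,s}(a,b)\le|r+s-1|\,h(a,b)$ for all $a,b>0$.
\item[(c)] Either $r+s\le0$; or $s=0$ and $r\ge\frac12$; or $s\ge\frac12$ and
$\Omega(r,s)\ge0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:hilbert}
Let $r\ge s$ and $(r,s)\ne(1,0)$. Then $D_{r,s}$ is Hilbertian if and only if either $r+s\le0$;
or $s=0$ and $r\ge\frac12$; or $s\ge\frac12$ and $r\ge s+1$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:metric} and \ref{thm:hilbert}]
For $D_{r,s}$ we have $\phi=|\Phi-\cosh t|$ and $w=|R-1|$, where
\[
R(t)=\frac{\Phi(t)-1}{\cosh t-1},\qquad R(0)=\sigma,\qquad R(\infty)=\lambda\ne1 .
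\]
Let $\eta=\pm1$ be the sign of $\lambda-1$.

\medskip
\noindent\textbf{1. For (a)$\Rightarrow$(b)$\Rightarrow$(c):} The first implication is Lemma
\ref{lem:criteria}(i). Under (b), $R-1$ stays away from zero, so it has the sign $\eta$ on all of
$[0,\infty]$. Thus (b) becomes $\eta\lambda\le\eta R\le\eta\sigma$.

The left inequality says that $\eta\varrho\ge\eta(1-\lambda)$. This excludes case (i) of Lemma
\ref{lem:asym}, where $\eta=1$, and cases (ii) and (iii), where $\eta=-1$. If $s\ge\frac12$, the
right inequality and \eqref{local} give $\Omega\ge0$. This proves (c).

\medskip
\noindent\textbf{2. For $r+s\le0$:} Here $\Phi\le1$ and $\psi=\Phi$. As in \cite{bhk}, we use the
classical formula
\[
\ln\cosh vt=\int_0^\infty\frac{1-\cos\omega t}{\omega\sinh(\pi\omega/(2|v|))}\,d\omega,
\qquad v\ne0,
\]
whose integrand increases with $|v|$. If $r>s$, then $|r|\le|s|$ shows that
$\ln\Phi=-\int(1-\cos\omega t)\,d\nu(\omega)$ with $\nu\ge0$. Hence
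\begin{equation}\label{infdiv}
\Phi_{r,s}^{\,\theta}\ \text{ is positive definite for all }\theta\ge0\text{ when }r+s\le0 ,
\end{equation}
the case $r=s$ following by continuity. So $D_{r,s}$ is Hilbertian.

\medskip
\noindent\textbf{3. For $s=0$ and $r\ge\frac12$:} Here $\psi=-\eta\varrho$ is bounded, and
differentiation gives
\[
\psi-\psi''=|r-1|(\cosh rt)^{-(2-1/r)} .
\]
The right side is positive definite by \eqref{infdiv}. The only bounded solution is its
convolution with $\frac12e^{-|t|}$, and this convolution multiplies the Bochner measure by
$(1+\omega^2)^{-1}$. So $\psi$ is positive definite and $D_{r,0}$ is Hilbertian.

\medskip
\noindent\textbf{4. For $s\ge\frac12$ and $\Omega\ge0$:} By Theorem \ref{thm:concave}, $F$ is
concave with $F(1)=1$ and $F'\ge2$. Hence $R\ge2$ is nonincreasing for $t>0$, and so is
$w=R-1$. Since $\Phi\le e^t$ for $t>0$,
\[
\phi'=(F'-1)\sinh t\ge\sinh t\ge\phi .
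\]
By Lemma \ref{lem:criteria}(ii), $D_{r,s}=E_{r,s}-A$ is a squared metric.

\smallskip
Parts 1--4 establish Theorem \ref{thm:metric}. For Theorem \ref{thm:hilbert} only the range
$s\ge\frac12$ is left. In the remaining parts, $\psi=2\cosh t-\Phi$, so that
\begin{equation}\label{kernel}
E_{r,s}(a,b)=a+b-\sqrt{ab}\,\psi(t).
\end{equation}

\medskip
\noindent\textbf{5. For $s=\frac12$ and $r>\frac32$:} For $\omega>0$ and $\xi<1$ we have
\cite[3.983]{grr}
\begin{equation}\label{fourier}
\kappa_\omega(\xi):=\int_{-\infty}^\infty\frac{\cos\omega t}{\cosh t-\xi}\,dt
=\frac{2\pi}{\sinh\pi\omega}\times
\begin{cases}
\dfrac{\sinh\omega v}{\sin v},&\xi=-\cos v,\ 0<v<\pi,\\[6pt]
\omega,&\xi=-1,\\[2pt]
\dfrac{\sin\omega v}{\sinh v},&\xi=-\cosh v,\ v>0 .
\end{cases}
\end{equation}
Both $(\sinh\omega v)/v$ and $v/\sin v$ increase on $(0,\pi)$, and
$|\sin\omega v|\le\omega\sinh v$. So $\kappa_\omega$ satisfies the hypotheses of Lemma
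\ref{lem:cauchy}. By \eqref{cauchy} and Fubini's theorem, $\psi-\alpha$ is integrable and its
Fourier transform at $\pm\omega$ is $\int\kappa_\omega m\ge0$. Therefore $\psi$ is positive
definite.

\medskip
\noindent\textbf{6. For $s\ge\frac12$ and $r\ge s+1$:} Put $\tau=\min\{2s,r-s\}\ge1$ and
$(r_0,s_0)=(r/\tau,s/\tau)$. Either $(r_0,s_0)$ is covered by part 5, or $r_0=s_0+1$ with
$s_0\ge\frac12$. In the second case
\[
2\cosh t-\Phi_{r_0,s_0}(t)=\frac{\cosh((s_0-1)t)}{\cosh s_0t}=\Phi_{1-s_0,-s_0}(t)
\]
is positive definite by \eqref{infdiv}. In both cases \eqref{kernel} shows that $E_{r_0,s_0}$ is
c.n.d. Hence
\[
E_{r,s}(a,b)=E_{r_0,s_0}(a^\tau,b^\tau)^{1/\tau}
\]
is c.n.d. Subtracting $A$ does not change the quadratic form on $\sum x_i=0$. So $E_{r,s}-A$ is
c.n.d.\ and vanishes on the diagonal. It is therefore nonnegative and equal to $D_{r,s}$, and it
is Hilbertian by Schoenberg's theorem and Lemma \ref{lem:criteria}(i).

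\medskip
\noindent\textbf{7. For $s\ge\frac12$ and $r<s+1$:} Suppose that $D_{r,s}$ is Hilbertian. Part 1
gives $D_{r,s}=E_{r,s}-A$, so $\psi$ is positive definite by Lemma \ref{lem:criteria}(iii). It is
holomorphic for $|t|<v_0=\pi/(2r)$. The numbers $(-1)^k\psi^{(2k)}(0)$ are the even moments of
its Bochner measure. Hence $\chi(v)=\psi(iv)$ has nonnegative Taylor coefficients. Now
$\chi(v)=2\cos v-g(v)$, where
\[
g(v)=\left(\frac{\cos rv}{\cos sv}\right)^{1/(r-s)}\quad(r>s),\qquad
g(v)=e^{-v\tan rv}\quad(r=s).
\]
On $[0,v_0)$ we obtain $g''=-g-\chi-\chi''<0$. Since $g(0)=1$ and $g(v_0-)=0$, concavity forces
$g(v)\ge1-v/v_0$. But $r-s<1$ gives $g(v)=o(v_0-v)$ as $v\uparrow v_0$, a contradiction.
\end{proof}

\begin{remark}
(i) On the diagonal, $D_{r,r}$ is a squared metric exactly when $r\le0$ or
$r\ge(3+\sqrt5)/4$. It is Hilbertian exactly when $r\le0$.

(ii) Losonczi and P\'ales \cite{lop} showed that $E_{r,s}$ is convex if and only if
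$0\le s\le1\le r+s$. The parameters with $\frac12<s<1$, $r<s+1$ and $\Omega>0$ therefore form a
nonempty open set of Csisz\'ar $f$-divergences that are squared metrics but are not Hilbertian.
An example is $(r,s)=(\frac85,\frac34)$.

(iii) The constants in (b) are the limits of $D_{r,s}/h$, so they cannot be improved. For power
means, bounds of this form were obtained by Wu and Debnath; see Kouba \cite{kou}.
\end{remark}

\section{Connections with Other Differences of Means}

We first replace the arithmetic mean by a second Gini mean.

\begin{theorem}\label{thm:four}
Let $E_{r,s}\ne E_{p,q}$, where $r\ge s$ and $p\ge q$. Assume that $\Omega(r,s)\ge0$ and that
$E_{p,q}$ is not a power mean of order greater than $1$. Then $E_{r,s}-E_{p,q}$ is a squared
metric if and only if one of the following holds:
\begin{itemize}
\item[(i)] $\big[s\ge\frac12$, or $s=0$ and $r\ge1\big]$ and
$\big[p+q\le0$, or $q=0$ and $\frac12\le p\le1\big]$;
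\item[(ii)] $(r,s)=(\frac12,0)$ and $p+q\le0$.
\end{itemize}
In case (i) the difference is Hilbertian whenever $r\ge s+1$.
\end{theorem}

\begin{proof}
\textbf{For necessity:} By Lemma \ref{lem:criteria}(i), $\lambda_{r,s}>\lambda_{p,q}$ and
$\varrho_{r,s}-\varrho_{p,q}$ is bounded. The first fact gives $s\ge0$, $r>0$ and $q\le0$.

Suppose that $\varrho_{p,q}$ is unbounded. By Lemma \ref{lem:asym} it tends to $+\infty$, so
$\varrho_{r,s}\sim\varrho_{p,q}$ and $s=0<r<\frac12$. If $q=0$, then $0<p<r$, and the two growth
rates in that lemma differ. If $q<0$, the leading coefficients differ, since
$r^{-1}2^{-1/r}<1$. Both cases are impossible, so both remainders are bounded.

Lemma \ref{lem:asym} now gives $s\ge\frac12$, or $s=0$ and $r\ge\frac12$. In the latter case,
$\Omega(r,0)=(2r-1)(r-1)\ge0$ leaves $r=\frac12$ or $r\ge1$. Similarly $p+q\le0$, or $q=0$ and
$\frac12\le p\le1$. If $(r,s)=(\frac12,0)$, the second alternative is excluded by
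$\lambda_{p,q}<\lambda_{r,s}$.

\smallskip
\noindent\textbf{For case (i):} We have $E_{r,s}\ge A\ge E_{p,q}$, and
\[
E_{r,s}-E_{p,q}=(E_{r,s}-A)+(A-E_{p,q}).
\]
By Theorem \ref{thm:metric}, each summand is zero or a squared metric. If $r\ge s+1$, each is
zero or Hilbertian by Theorem \ref{thm:hilbert}. Both properties pass to the sum.

\smallskip
\noindent\textbf{For case (ii):} By \eqref{infdiv} there are real unit vectors $v_a$ with
$\langle v_a,v_b\rangle^2=\Phi_{p,q}(t)$. Let $X_a$ be $\sqrt a$ times the orthogonal projection
onto $v_a$. On a plane containing $v_a$ and $v_b$, the operator $X_a-X_b$ has trace
$\sqrt a-\sqrt b$ and determinant $-\sqrt{ab}\,(1-\Phi_{p,q}(t))\le0$. Its trace norm therefore
satisfies
\[
\|X_a-X_b\|_1^2=(\sqrt a+\sqrt b)^2-4\sqrt{ab}\,\Phi_{p,q}(t)=4(E_{1/2,0}-E_{p,q})(a,b).
\]
This gives the triangle inequality, and Lemma \ref{lem:criteria}(i) completes the proof.
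\end{proof}

\begin{remark}
We do not classify the pairs excluded from Theorem \ref{thm:four}. Inside the disc $\Omega<0$
the answer has a different form. There $\sigma>0$, so by \eqref{local} and Lemma
\ref{lem:criteria}(i) the difference $E_{r,s}-G$ is never a squared metric. On the other hand,
$(1,\frac12)$ lies in the disc and $D_{P_5P_4}=2h$ is Hilbertian.
\end{remark}

Next we show that Hellinger's discrimination divides Taneja's sequence into a metric part and a
nonmetric part.

\begin{theorem}\label{thm:chain}
The sixteen differences in \eqref{chain} up to and including $D_{AG}$ are squared metrics. All
of them except $D_{P_5H}$ are Hilbertian. None of the six differences after $D_{AG}$ is a
squared metric.
\end{theorem}

\begin{proof}
After division by $G$, the means $G,N_1,N_3,A$ are affine in $c$, while
\[
\frac HG=\frac1c,\qquad \frac{P_6}G=2c-\frac1c,\qquad \frac{P_5}G=2c-2+\frac2{c+1},\qquad
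\frac{N_2}G=\sqrt{\frac{c(c+1)}2}.
\]

\noindent\textbf{1. For the last six differences:} Each $\phi$ is a strictly convex function of
$c$ vanishing at $c=1$. So $w$ is strictly increasing for $t>0$, contrary to Lemma
\ref{lem:criteria}(i).

\smallskip
\noindent\textbf{2. For $D_{P_5H}$:} Here $w=2+1/(c(c+1))$ decreases. The difference is convex
\cite[Section 2]{tan}, so $e^{-t}\phi(t)=D_{P_5H}(1,e^{-2t})$ is nondecreasing for $t>0$. Hence
it is a squared metric. The function $\psi=2-2/(c+1)+1/c$ is not constant, but
$\psi(0)=\psi(\infty)=2$. It cannot be positive definite, because its Bochner measure would be
concentrated at the origin.

\smallskip
\noindent\textbf{3. For $D_{N_2N_1}$, $D_{N_2G}$ and $D_{P_6N_2}$:} The Cauchy transform of the
semicircle density gives
\[
\frac{N_2}G=\frac c{\sqrt2}+\frac1{2\sqrt2}-U,\qquad
U=\frac1\pi\int_{-1}^0\frac{\sqrt{-\xi(1+\xi)/2}}{c-\xi}\,d\xi .
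\]
The measure defining $U$ has mass $1/(8\sqrt2)<1$. The three functions $\psi$ are, respectively,
\[
\frac12-\frac1{2\sqrt2}+U,\qquad 1-\frac1{2\sqrt2}+U,\qquad \frac1{2\sqrt2}+\frac1c-U .
\]
They are positive definite, since \eqref{fourier} gives
$0<\kappa_\omega(\xi)\le\kappa_\omega(0)$ on $[-1,0]$.

\smallskip
\noindent\textbf{4. For the other differences:} Theorem \ref{thm:four}(i) shows that they are
Hilbertian. For $D_{P_6N_3}$ one also uses $D_{P_6N_3}=D_{P_6A}+\frac13h$.
\end{proof}

\begin{remark}
The failure of the triangle inequality for $\sqrt{D_{AN_2}}$ shows that
\cite[Theorem 2.1]{cot} does not hold when the order there is $\frac12$.
\end{remark}

The last application concerns the Kwong matrices $[(a_i^\beta+a_j^\beta)/(a_i+a_j)]$. Bhatia and
Sano \cite{bhs} proved that they are c.n.d.\ for $1\le\beta\le3$, and Bhatia and Jain \cite{bhj}
found their inertia. Theorem \ref{thm:hilbert} gives the exact range of entrywise powers for
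every $\beta>1$.

\begin{theorem}
Let $\beta>1$ and $\theta>0$. The kernel $\big((a^\beta+b^\beta)/(a+b)\big)^\theta$ is c.n.d.\
on $(0,\infty)$ if and only if $\theta\le\min\{1,\,2/(\beta-1)\}$.
\end{theorem}

\begin{proof}
Put $s=1/(\theta(\beta-1))$ and $r=\beta s$, so that $r-s=1/\theta$. The kernel equals
$E_{r,s}(a^{1/s},b^{1/s})$. It is c.n.d.\ exactly when $E_{r,s}-A$ is Hilbertian. Since $s>0$,
Theorem \ref{thm:hilbert} and part 6 of its proof show that this happens exactly when
$s\ge\frac12$ and $r-s\ge1$.
\end{proof}

\end{document}
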